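\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\texttt{opt}}
\newcommand{\tp}{\texttt{top}}

\title{Tight Bounds and a Near-Linear Algorithm\\ for Representative Proxy Voting on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Candidates and voters lie in $[0,1]$, with a candidate at each endpoint, and every voter hands its vote to the nearest proxy. The proxies are \emph{$\theta$-representative} if the favorite candidates of any voter and of its proxy are at most $\theta$ apart. For proxies that may be placed anywhere on the real line, Anshelevich, Fitzsimmons, Vaish, and Xia showed that the worst-case number of proxies needed lies between $\lceil 1/\theta\rceil$ and $\frac32\lceil 1/\theta\rceil$, and left the gap open. We prove that it is exactly $\lceil 1/\theta\rceil$ for every $\theta\in(0,1)$. In the same model, we compute a smallest $\theta$-representative arrangement for $m$ candidates with $O(m\log m)$ arithmetic operations, improving on their polynomial-time algorithm. If the proxies must stay inside $[0,1]$, then $\lceil 1/\theta\rceil+1$ proxies suffice, and this is tight whenever $\lceil 1/\theta\rceil$ is odd.
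\end{abstract}

\section{Introduction}

Suppose that a group must choose among many alternatives, and that its members will vote through a few representatives, or proxies. If the proxies are fixed before anything is known about the voters, they should serve every possible voter reasonably well. \citet{AFVX} formalized this requirement for spatial preferences on a line. Each voter follows the nearest proxy, each proxy supports the nearest candidate, and the candidate supported on a voter's behalf must be within distance $\theta$ of the one that the voter would have picked. The distance between the extreme candidates is normalized to $1$.

How many proxies does this take? It is easy to split the candidates into at most $\lceil 1/\theta\rceil$ groups of diameter at most $\theta$. The difficulty is to make the voters split in the same way. The boundary between two proxies is their midpoint, so once the boundaries are prescribed, the position of one proxy determines all the others by reflection. These reflections can push a proxy out of the region that it was meant to serve. \citet{AFVX} deal with this by giving some groups a second proxy, and obtain an upper bound of $\frac32\lceil1/\theta\rceil$. Their lower bound is $\lceil 1/\theta\rceil$, and closing the gap is the first open problem that they list.

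We show that the lower bound is the truth. Our construction does not prescribe the boundaries. It slides a window of length $\theta$ along the line and keeps the most recent proxy uniformly distributed inside it. Advancing the window by $\delta$ creates a new proxy with probability $\delta/\theta$, and the bound follows by adding up these probabilities.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
& \textbf{\citet{AFVX}} & \textbf{This paper}\\
\hline
Worst-case number of proxies & $\lceil\frac1\theta\rceil$ to $\frac32\lceil\frac1\theta\rceil$ & exactly $\lceil\frac1\theta\rceil$ (Theorem~\ref{thm:bound})\\
\hline
Computing an optimal arrangement & polynomial time & $O(m\log m)$ (Theorem~\ref{thm:alg})\\
\hline
Worst-case $\theta$ with $k\ge2$ proxies & $1/k$ to $1/\lfloor\frac{2k}{3}\rfloor$ & exactly $1/k$ (Corollary~\ref{cor:budget})\\
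\hline
\end{tabular}
\caption{Results for $m$ candidates when the proxies may lie anywhere on the real line.}
\label{tab:results}
\end{table}

\paragraph{Our Contributions}
Table~\ref{tab:results} compares our results with the earlier ones. Except in the last item below, proxies may lie anywhere on the real line.
\begin{itemize}
\item Every instance has a $\theta$-representative arrangement of at most $\lceil1/\theta\rceil$ proxies, which matches the known lower bound for every $\theta\in(0,1)$. In our arrangement each voter is also within distance $\theta$ of its proxy (Theorem~\ref{thm:bound}).
\item An arrangement with the fewest proxies for a given instance can be computed with $O(m\log m)$ arithmetic operations (Theorem~\ref{thm:alg}).
\item A budget of $k\ge2$ proxies guarantees $\theta=1/k$ and no smaller value. The best $\theta$ for a given set of candidates and a given budget can be found with $O(m\log^2m)$ operations (Corollary~\ref{cor:budget}).
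\item If the proxies are confined to $[0,1]$, then $\lceil1/\theta\rceil+1$ of them suffice. This many can be necessary whenever $\lceil1/\theta\rceil$ is odd (Proposition~\ref{prop:inside}).
\end{itemize}

\section{Related Work}

The closest work is that of \citet{AFVX}, whose results we cite by their numbers in the arXiv version. We know of no later improvement to their bounds or their algorithm. They also treat the \emph{restricted} case, in which proxies must sit on candidates, and their bounds for it are already tight. We use their lower bound, their greedy grouping of the candidates, and their description of representative arrangements through pairs of adjacent proxies. Our algorithm starts from their idea of propagating the feasible positions of successive proxies by reflection. Their analysis allows $O(km)$ intervals per proxy, each reflected toward up to $m$ candidates, which amounts to $O(k^2m^2)$ interval operations for testing a budget $k$.

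Other work on proxy voting concerns the election outcome. \citet{CMMMO} study randomly chosen proxies, \citet{BM} study strategic proxies on a line, and \citet{AFLMP} study the selection of proxies for voters with incomplete ballots. In computational geometry, \citet{HK} and \citet{APPTT} seek few sites whose Voronoi diagram contains a given planar subdivision. \citet{RW} shrink a nearest-neighbor training set without changing its decision boundaries, and on the line they also use sequences of reflected points. In these geometric problems the boundaries are given, whereas our bound relies on the freedom to move them.

The random step in our construction keeps a point if it lies in the overlap of two intervals and reflects it otherwise. This is the known \emph{reflection-maximal coupling} \citep[see, e.g.,][]{BEZ,JOA}, applied to uniform distributions. Coupling successive random choices so that they rarely change is also familiar from online learning \citep{KV}. What is new here is a sequence of windows along which this coupling produces representative proxies.

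\section{Preliminaries}

We use the model of \citet{AFVX}.

\paragraph{Candidates and voters:}
An instance $\langle\C,\theta\rangle$ consists of a set $\C$ of candidates $0=c_1<\dots<c_m=1$ and a number $\theta\in(0,1)$. The midpoint of two adjacent candidates is a \emph{candidate bisector}. Every point of $[0,1]$ is a voter. For $x\in\R$, the \emph{favorite} $\tp(x)$ is the candidate nearest to $x$. Each point has a fixed direction, left or right, in which it breaks all ties. Two points are \emph{$\theta$-close} if their distance is at most $\theta$, and \emph{$\theta$-far} otherwise.

\paragraph{Proxies:}
An \emph{arrangement} is a finite nonempty set of proxies in $\R$. A point $v$ \emph{chooses} its nearest proxy $p^v$, with ties broken in the direction of $v$. Both $v\mapsto\tp(v)$ and $v\mapsto p^v$ are nondecreasing.

\begin{definition}[\textbf{$\theta$-representative arrangement}]
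An arrangement is \emph{$\theta$-representative} if $|\tp(v)-\tp(p^v)|\le\theta$ for all $v\in[0,1]$. The least size of such an arrangement is denoted by $\opt$, and one of that size is \emph{optimal}.
\end{definition}

Our running times charge one unit for an arithmetic operation, a comparison, or a look-up of a tie-breaking direction.

\subsection*{Basic Properties and Examples}

For a candidate $c$, let
\[
\lambda(c)=\inf\{x\in\R:\tp(x)\ge c-\theta\},\qquad
\rho(c)=\sup\{x\in\R:\tp(x)\le c+\theta\}.
\]
Both functions are nondecreasing. If $c<1-\theta$, then $\rho(c)$ is the bisector between the last candidate in $[c,c+\theta]$ and the next one. Otherwise $\rho(c)=\infty$. Symmetrically, $\lambda(c)$ is a candidate bisector if $c>\theta$, and is $-\infty$ otherwise.

\begin{definition}[\textbf{Compatible pairs and chains}]
Points $p<q$ are \emph{compatible} if
\[
\lambda(\tp(q))\le\frac{p+q}{2}\le\rho(\tp(p)).
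\]
A \emph{chain} of length $k$ is a sequence $p_1<\dots<p_k$ in which $\tp(p_1)\le\theta$ and consecutive points are compatible. It is \emph{complete} if $\tp(p_k)\ge1-\theta$.
\end{definition}

The next lemma is a form of the characterization of \citet[Lemma~2]{AFVX}. We prove it to make the treatment of ties explicit.

\begin{lemma}\label{lem:chain}
\textup{(a)} Points $p<q$ are compatible if and only if, when they are adjacent proxies, every $v\in[p,q]$ satisfies $|\tp(v)-\tp(p^v)|\le\theta$.

\textup{(b)} Every complete chain is $\theta$-representative, and every optimal arrangement is a complete chain.
\end{lemma}

\begin{proof}
(a) Let $\mu=(p+q)/2$, and note that $\rho(\tp(p))\ge p$. If $\mu>\rho(\tp(p))$, then any point strictly between these two values chooses $p$ and violates the inequality. The case $\mu<\lambda(\tp(q))$ is symmetric. Conversely, let $p,q$ be compatible. Every $v\in[p,\mu)$ has $\tp(p)\le\tp(v)\le\tp(p)+\theta$. If $\mu$ chooses $p$, then it breaks ties to the left, so it shares its favorite with the points just to its left and the same bounds hold. Points that choose $q$ are handled symmetrically.

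(b) In a complete chain, (a) covers the voters in $[p_1,p_k]$. A voter $v<p_1$ has $0\le\tp(v)\le\tp(p_1)\le\theta$, and voters $v>p_k$ are symmetric. In an optimal arrangement $p_1<\dots<p_k$, each proxy is chosen by some voter, as it could otherwise be deleted. Hence $0$ chooses $p_1$ and $1$ chooses $p_k$, which gives $\tp(p_1)\le\theta$ and $\tp(p_k)\ge1-\theta$. Each point outside $[0,1]$ then has the same favorite and the same proxy as $0$ or $1$. So the inequality in (a) holds on all of $\R$, and adjacent proxies are compatible.
\end{proof}

We will use three sources of compatible pairs. They follow directly from the definitions and the monotonicity of $\tp$, $\lambda$, and $\rho$.
\begin{itemize}
\item[(C1)] Points $p<q$ with $\theta$-close favorites are compatible.
\item[(C2)] Adjacent candidates are compatible.
\item[(C3)] Let $p<q$ be compatible with midpoint $\mu$, and let $0<r<\mu-p$. Then $\tp(\mu-r)\le\tp(p)+\theta$ and $\tp(\mu+r)\ge\tp(q)-\theta$, and consecutive points of $p,\ \mu-r,\ \mu+r,\ q$ are compatible.
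\end{itemize}

The upper bound of \citet{AFVX} starts from the following greedy sequence. Let $a_0=0$, and while $a_i<1-\theta$, let $a_{i+1}$ be the first candidate greater than $a_i+\theta$. The sequence ends with some $a_t\ge1-\theta$, where $1\le t<1/\theta$. Put
\[
b_i=\rho(a_i)\qquad(0\le i<t).
\]
Their construction makes each $b_i$ the midpoint of two adjacent proxies. No construction that always does so can achieve $\lceil1/\theta\rceil$.

\begin{example}[\textbf{The greedy bisectors can cost too many proxies}]\label{ex:greedy}
In units of $1/44$, let the candidates be $0,10,11,22,32,33,44$ and let $\theta$ be $10$ units, so that $\lceil1/\theta\rceil=5$. The greedy bisectors are $10.5$, $16.5$, $32.5$, and $38.5$. Suppose that these are the consecutive midpoints of $p_1<\dots<p_5$. Then $p_2>10.5$ gives $p_3=33-p_2<22.5$, while $p_4<38.5$ gives $p_3=65-p_4>26.5$. So keeping these bisectors takes at least six proxies.
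\end{example}

\section{Unrestricted Positioning of Proxies}

We first consider the optimum of a given instance, and then determine how large it can be.

\subsection{A Near-Linear Algorithm for the Optimal Arrangement}

\begin{theorem}[\textbf{Optimal arrangement in near-linear time}]\label{thm:alg}
For any instance $\langle\C,\theta\rangle$ with $m$ candidates, an optimal $\theta$-representative arrangement of proxies in $\R$ can be computed deterministically with $O(m\log m)$ operations.
\end{theorem}

The full proof is in Appendix~\ref{app:alg}.

\begin{proof}[Proof Sketch]
In round $k$ we know the positions at which a chain of at most $k$ proxies can end. Let $M_k$ be the largest favorite of such a position. The key fact is that one more proxy lets a chain end at \emph{any} point whose favorite is at most $M_k+\theta$, apart from finitely many points that can never hold a proxy. As a result, a round needs to examine only two short ranges of candidates, and each candidate is examined a constant number of times overall.

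The feasible positions near one candidate may still form many intervals. We show that a round can be carried out by cutting these sets into few pieces, reflecting and widening each piece as a whole, and copying only one interval per piece. Balanced search trees support each such step in amortized logarithmic time.
\end{proof}

\subsection{Tight Bounds on the Number of Proxies}

\begin{theorem}[\textbf{Tight bound under unrestricted positioning}]\label{thm:bound}
Every instance $\langle\C,\theta\rangle$ has a $\theta$-representative arrangement of at most $\lceil1/\theta\rceil$ proxies in $\R$ in which, moreover, $|v-p^v|<\theta$ for all voters $v$. It can be computed deterministically with $O(m+1/\theta^2)$ operations. For every $\theta\in(0,1)$, some instance has $\opt=\lceil1/\theta\rceil$.
\end{theorem}

Call an open interval \emph{safe} if the favorites of its points are pairwise $\theta$-close. A \emph{window} is a safe open interval of length exactly $\theta$. The intervals between consecutive greedy bisectors are safe, but they may be shorter than $\theta$, as in Example~\ref{ex:greedy}. The following lemma rests on the observation that a short one remains safe when it is extended to the left to length $\theta$.

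\begin{lemma}\label{lem:windows}
There are numbers $x_0<x_1<\dots<x_s$, with $s=O(1/\theta)$ and computable with $O(m+1/\theta)$ operations, such that
\begin{itemize}
\item[\textup{(i)}] $\theta/2<x_0\le\theta$, \ $x_s=1+\theta/2$, \ and $x_j-x_{j-1}\le\theta$ for $1\le j\le s$;
\item[\textup{(ii)}] each $W_j=(x_j-\theta,x_j)$ is a window;
\item[\textup{(iii)}] $\tp(x)\le\theta$ on $W_0$, and $\tp(x)\ge1-\theta$ on $W_s$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend the greedy bisectors by $b_{-1}=-\infty$ and $b_t=1+\theta/2$. For $0\le i<t$, let $z_i$ be the candidate just before $a_{i+1}$. Then
\[
a_i\le z_i\le a_i+\theta<a_{i+1}\qquad\text{and}\qquad b_i=\frac{z_i+a_{i+1}}2 .
\]
Thus $a_i+\theta/2<b_i<a_{i+1}$, so the $b_i$ increase and $b_0>\theta/2$. For $0\le i\le t$, all favorites on $(b_{i-1},b_i)$ lie in $[a_i,a_i+\theta]$, so this interval is safe.

We claim that $(b_i-\theta,b_i)$ is safe too. For $0\le i<t$,
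\[
b_i-\theta=\frac{(z_i-\theta)+(a_{i+1}-\theta)}2>\frac{(z_i-\theta)+a_i}2
\qquad\text{and}\qquad z_i-\theta\le a_i .
\]
So any $x>b_i-\theta$ is strictly closer to the candidate $a_i$ than to any candidate smaller than $z_i-\theta$. Also, any $x<b_i$ has $\tp(x)\le z_i$. Hence all favorites on $(b_i-\theta,b_i)$ lie in $[z_i-\theta,z_i]$. For $i=t$, any $x>b_t-\theta=1-\theta/2$ is strictly closer to the candidate $1$ than to any candidate smaller than $1-\theta$, so its favorite lies in $[1-\theta,1]$. This proves the claim.

Let $x_0=\min\{\theta,b_0\}$, so that $W_0\subseteq(b_{-1},b_0)$. Given $x_{j-1}<b_t$, take the least $i$ with $b_i>x_{j-1}$ and set $x_j=\min\{x_{j-1}+\theta,\,b_i\}$. If $x_j=b_i$, then $W_j$ is safe by the claim. Otherwise $W_j=(x_{j-1},x_j)\subseteq(b_{i-1},b_i)$, which is again safe. At most $t+1$ steps end at some $b_i$. The others have length $\theta$, and there are fewer than $1/\theta$ of them because $b_t-x_0<1$. So the process reaches $x_s=b_t$ with $s=O(1/\theta)$. Property (iii) follows from the ranges of favorites found above.
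\end{proof}

\paragraph{The construction}
For $1\le j\le s$, let
\[
\mu_j=\frac{(x_j-\theta)+x_{j-1}}2,\qquad\text{so that}\qquad x_j-\theta\le\mu_j\le x_{j-1}.
\]
Reflection about $\mu_j$ exchanges $W_{j-1}$ and $W_j$. Given a starting point $y_0\in W_0$, define
\begin{equation}\label{eq:step}
y_j=\begin{cases}
y_{j-1}&\text{if }y_{j-1}\in W_j,\\
2\mu_j-y_{j-1}&\text{otherwise}.
\end{cases}
\end{equation}
In the second case we say that step $j$ is a \emph{move}. The proxies are the distinct points among $y_0,\dots,y_s$.

In Example~\ref{ex:greedy}, the numbers $x_j$ are $10,\ 10.5,\ 16.5,\ 26.5,\ 32.5,\ 38.5,\ 48.5,\ 49$. The starting point $y_0=2$ gives the five proxies $2,15,18,31,46$.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Step $j$ fixes $W_{j-1}\cap W_j$ pointwise and reflects $W_{j-1}\setminus W_j$ onto $W_j\setminus W_{j-1}$. It is therefore a measure-preserving bijection from $W_{j-1}$ to $W_j$. In particular, $y_j\in W_j$ for all $j$.

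\emph{Every starting point gives a representative arrangement.}
Suppose that step $j$ is a move. Then $y_{j-1}\le x_j-\theta$ and $y_{j-1}<x_{j-1}$, so $y_{j-1}<\mu_j<y_j$. Since $W_{j-1}$ is safe and contains $y_{j-1}$, we have $\rho(\tp(y_{j-1}))\ge x_{j-1}\ge\mu_j$. Since $W_j$ is safe and contains $y_j$, we have $\lambda(\tp(y_j))\le x_j-\theta\le\mu_j$. Thus $y_{j-1}$ and $y_j$ are compatible. By Lemma~\ref{lem:windows}(iii), the proxies form a complete chain, and by Lemma~\ref{lem:chain} they are $\theta$-representative.

At a move we also have $y_j-\mu_j=\mu_j-y_{j-1}\le x_{j-1}-y_{j-1}<\theta$. Together with $y_0<\theta$ and $y_s>1-\theta/2$, this puts every voter at distance less than $\theta$ from its proxy.

\emph{Some starting point gives few proxies.}
Choose $y_0$ uniformly in $W_0$. Then each $y_{j-1}$ is uniform in $W_{j-1}$, so step $j$ is a move with probability $(x_j-x_{j-1})/\theta$. The number $N$ of proxies is one more than the number of moves. Since $x_0>\theta/2$,
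\begin{equation}\label{eq:mean}
\mathbb{E}[N]=1+\frac{x_s-x_0}{\theta}<1+\frac1\theta .
\end{equation}
Hence some starting point has $N-1<1/\theta$. As $N$ is an integer, this means $N\le\lceil1/\theta\rceil$.

\emph{Finding the starting point.}
Let $B$ be the set of starting points for which $y_{j-1}=x_j-\theta$ for some $j$. The steps are bijections, so each $j$ contributes at most one point, and this point is found by running \eqref{eq:step} backward. On each of the at most $s+1$ components of $W_0\setminus B$, induction on $j$ shows that $y_{j-1}$ is a continuous function of $y_0$ that avoids $x_j-\theta$, so the same case of \eqref{eq:step} applies throughout. Thus $N$ is constant on each component, and by \eqref{eq:mean} it is at most $\lceil1/\theta\rceil$ on one of them. Computing $B$ and trying the midpoint of every component takes $O(s^2)$ operations.

\emph{Tightness.}
This part is due to \citet[Proposition~2]{AFVX}. Take $n=\lceil1/\theta\rceil$ equally spaced candidates. Their spacing $1/(n-1)$ exceeds $\theta$, so each of them must be the favorite of some proxy.
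\end{proof}

The first and last proxies may fall outside $[0,1]$, as the last one does in our example. Forbidding this raises the worst-case bound by at most one.

\begin{proposition}[\textbf{Proxies inside the unit interval}]\label{prop:inside}
Every instance has a $\theta$-representative arrangement of at most $\lceil1/\theta\rceil+1$ proxies in $[0,1]$. If $\lceil1/\theta\rceil$ is odd, then some instance has no smaller $\theta$-representative arrangement in $[0,1]$.
\end{proposition}

\begin{proof}
Run the construction with a uniform $y_0$. At a move, $y_{j-1}<\mu_j<y_j$ and $0<x_0-\theta/2<\mu_j<x_s-\theta/2=1$. Also $y_0<1$ and $y_s>0$. So a proxy outside $[0,1]$ can only be $y_0<0$ or $y_s>1$, and in either event there are at least two proxies. These events have probabilities $(\theta-x_0)/\theta<1/2$ and $1/2$.

If $y_0<0$, then $\tp(y_0)=0$. Let $\mu$ be the midpoint of the first two proxies. Replace $y_0$ by $\mu-r$ and $\mu+r$, with $r>0$ so small that both points lie in $(0,1)$ and strictly between those two proxies. By (C3), the result is a complete chain. If $y_s>1$, make the symmetric change. (If both events occur and there are only two proxies, a single pair $\mu\pm r$ replaces both.) Each change adds at most one proxy, so by \eqref{eq:mean} the expected size is less than $2+1/\theta$. Some outcome therefore has at most $\lceil1/\theta\rceil+1$ proxies.

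Now let $n=\lceil1/\theta\rceil$ be odd, so $n\ge3$. Choose $g$ with $\theta<g<1/(n-1)$, and let $d=1-(n-1)g>0$. Place candidates at $0$, at $g$, and at $ig+d$ for $1\le i\le n-1$. The points $\beta_1=g/2$ and $\beta_i=(i-\frac12)g+d$, for $2\le i\le n-1$, are bisectors of adjacent $\theta$-far candidates. In a $\theta$-representative arrangement, every such bisector is the midpoint of two adjacent proxies \citep[Lemma~1]{AFVX}. An arrangement of at most $n$ proxies must therefore consist of $p_1<\dots<p_n$ with $p_i+p_{i+1}=2\beta_i$. Summing $p_{i+2}-p_i=2(\beta_{i+1}-\beta_i)$ over $i=1,3,\dots,n-2$ gives $p_n-p_1=(n-1)g+2d=1+d$. So these proxies do not fit in $[0,1]$.
\end{proof}

\section{Proxy Budgets and Election Outcomes}

We return to proxies anywhere in $\R$, and now fix their number and minimize $\theta$. Here we also allow the trivial thresholds $\theta=0$ and $\theta=1$, which require $m$ proxies and one proxy, respectively.

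\begin{corollary}[\textbf{Best threshold for a given budget}]\label{cor:budget}
Let $k\ge2$. Every set of candidates has a $(1/k)$-representative arrangement of at most $k$ proxies, and $1/k$ cannot be replaced by a smaller number. For a given set of $m$ candidates, the least $\theta$ achievable with at most $k$ proxies can be computed with $O(m\log^2m)$ operations.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:bound}, since $\lceil1/\theta\rceil\le k$ exactly when $\theta\ge1/k$. For the second, achievability is monotone in $\theta$ and depends only on which differences $c_j-c_i$ are at most $\theta$. So the least achievable value is a nonnegative entry of the $m\times m$ matrix of these differences. With its rows listed in reverse, this matrix has sorted rows and columns, and an entry of any given rank in such a matrix can be selected with $O(m)$ operations \citep{FJ}. Binary search on the rank makes $O(\log m)$ calls to Theorem~\ref{thm:alg}.
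\end{proof}

The guarantee carries over to election outcomes. Consider a rule that always elects the leftmost weak Condorcet winner, or always the rightmost one. \citet[Proposition~3]{AFVX} show that, for such a rule and any finite electorate, replacing each voter by its proxy in a $\theta$-representative arrangement moves the winner by at most $\theta$. By Corollary~\ref{cor:budget}, $k\ge2$ proxies chosen without knowledge of the voters therefore keep the winner within $1/k$ of the winner under direct voting.

\section{Concluding Remarks}

On the line, $\lceil1/\theta\rceil$ unrestricted proxies always suffice, so equally spaced candidates are a worst case. An optimal arrangement can be found with a near-linear number of operations.

Several questions remain. For proxies confined to $[0,1]$ and even $\lceil1/\theta\rceil$, we have determined the worst case only to within one proxy. We do not know whether $O(m)$ operations suffice in Theorem~\ref{thm:alg} when the candidates are given in sorted order. It would also be interesting to extend the window argument to trees, where one proxy may have to be reflected into several branches.

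\begin{thebibliography}{99}

\bibitem[Aloupis et al.(2013)]{APPTT}
G.~Aloupis, H.~P\'erez-Ros\'es, G.~Pineda-Villavicencio, P.~Taslakian, and D.~Trinchet-Almaguer. Fitting Voronoi diagrams to planar tesselations. arXiv:1308.5550, 2013.

\bibitem[Amanatidis et al.(2023)]{AFLMP}
G.~Amanatidis, A.~Filos-Ratsikas, P.~Lazos, E.~Markakis, and G.~Papasotiropoulos. On the potential and limitations of proxy voting: Delegation with incomplete votes. arXiv:2309.05642, 2023.

\bibitem[Anshelevich et al.(2021)]{AFVX}
E.~Anshelevich, Z.~Fitzsimmons, R.~Vaish, and L.~Xia. Representative proxy voting. In \emph{Proceedings of AAAI}, 2021. Full version: arXiv:2012.06747.

\bibitem[Bielous and Meir(2023)]{BM}
G.~Bielous and R.~Meir. Strategic proxy voting on the line. arXiv:2305.10969, 2023.

\bibitem[Bou-Rabee et al.(2020)]{BEZ}
N.~Bou-Rabee, A.~Eberle, and R.~Zimmer. Coupling and convergence for Hamiltonian Monte Carlo. \emph{Annals of Applied Probability}, 30(3), 2020.

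\bibitem[Cohensius et al.(2017)]{CMMMO}
G.~Cohensius, S.~Mannor, R.~Meir, E.~Meirom, and A.~Orda. Proxy voting for better outcomes. In \emph{Proceedings of AAMAS}, 2017.

\bibitem[Frederickson and Johnson(1984)]{FJ}
G.~N. Frederickson and D.~B. Johnson. Generalized selection and ranking: Sorted matrices. \emph{SIAM Journal on Computing}, 13(1), 1984.

\bibitem[Heath and Kasif(1993)]{HK}
D.~Heath and S.~Kasif. The complexity of finding minimal Voronoi covers with applications to machine learning. \emph{Computational Geometry}, 3(5), 1993.

\bibitem[Jacob et al.(2020)]{JOA}
P.~E. Jacob, J.~O'Leary, and Y.~F. Atchad\'e. Unbiased Markov chain Monte Carlo methods with couplings. \emph{Journal of the Royal Statistical Society, Series B}, 82(3), 2020.

\bibitem[Kalai and Vempala(2005)]{KV}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

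\bibitem[Rohrer and Weber(2023)]{RW}
J.~Rohrer and S.~Weber. Reducing nearest neighbor training sets optimally and exactly. arXiv:2302.02132, 2023.

\bibitem[Sleator and Tarjan(1983)]{ST}
D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{Journal of Computer and System Sciences}, 26(3), 1983.

\end{thebibliography}

\appendix
\begin{center}\Large Appendix\end{center}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Call a point \emph{blocked} if it is the bisector of two adjacent $\theta$-far candidates. A $\theta$-representative arrangement has no proxy at a blocked point: the voters just to either side would choose that proxy, and those on one side would have a favorite $\theta$-far from its favorite. In this appendix, all chains are required to consist of unblocked points.

For a candidate $c$, let $U(c)$ be the set of unblocked points of $\R$ with favorite $c$. It is an interval containing $c$. All the sets $U(c)$ and the values $\lambda(c),\rho(c)$ can be computed in one scan of the sorted candidates. Let $F_k$ be the set of last points of chains of length at most $k$, and let
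\[
M_k=\max\{\tp(p):p\in F_k\}.
\]
Then $F_1=\bigcup_{c\le\theta}U(c)$ and $M_k$ is nondecreasing. By Lemma~\ref{lem:chain}, $\opt$ is the least $k$ with $M_k\ge1-\theta$.

\begin{lemma}\label{lem:reset}
Let $p_1<\dots<p_k$ be a chain, and let $q$ be an unblocked point with $\tp(q)\le\tp(p_k)+\theta$. By deleting a (possibly empty) suffix and appending at most two points, one obtains a chain of length at most $k+1$ that ends at $q$.
\end{lemma}

\begin{proof}
If $q\le p_1$, then $q$ alone is a chain. If $q>p_k$, append $q$ and use (C1). Otherwise $p_i<q\le p_{i+1}$ for some $i<k$. Keep $p_1,\dots,p_i$, and let $\mu=(p_i+p_{i+1})/2$. All favorites on $(p_i,\mu)$ lie in $[\tp(p_i),\tp(p_i)+\theta]$. So every point of this open interval is unblocked and, by (C1), compatible with $p_i$.

If $q<\mu$ or $q=p_{i+1}$, append $q$. If $\mu<q<p_{i+1}$, append $2\mu-q$ and $q$, which are compatible by (C3). If $q=\mu$, pick $q'\in(p_i,\mu)$ such that $[q',q)$ contains no candidate bisector, and append $q'$ and $q$. Their favorites are either equal or are the two candidates with bisector $q$. Since $q$ is unblocked, they are $\theta$-close, and (C1) applies. In each case the length is at most $i+2\le k+1$.
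\end{proof}

For $k<\opt$, let $A_k$ be the first candidate greater than $M_k+\theta$, and let $Z_k$ be the candidate just before $A_k$.

\begin{lemma}\label{lem:local}
Let $k<\opt$, and let $q$ be unblocked.
\begin{itemize}
\item[\textup{(a)}] If $\tp(q)\le Z_k$, then $q\in F_{k+1}$.
\item[\textup{(b)}] If $\tp(q)\ge A_k$, then $q\in F_{k+1}$ if and only if $\tp(q)\le A_k+\theta$ and $q$ is compatible with some $p\in F_k$ that has $\tp(p)\ge M_k-\theta$.
\item[\textup{(c)}] $M_{k+2}\ge A_k$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:reset} to a chain of length at most $k$ whose last point has favorite $M_k$.

In (b), $q$ lies to the right of all of $F_k$. So $q\in F_{k+1}$ exactly when $q$ is compatible with some $p\in F_k$. Take such a pair and apply Lemma~\ref{lem:chain}(a). If $\tp(p)<M_k$, then the point $M_k$ lies between $p$ and $q$. It cannot choose $q$, because $\tp(q)>M_k+\theta$. Hence it chooses $p$, and $\tp(p)\ge M_k-\theta$. Similarly, if $\tp(q)>A_k$, then the point $A_k$ lies between $p$ and $q$ and cannot choose $p$. Hence $\tp(q)\le A_k+\theta$.

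For (c), we have $Z_k\in F_{k+1}$ by (a), and then $A_k\in F_{k+2}$ by (C2).
\end{proof}

\paragraph{Description of the algorithm}
The algorithm runs rounds $k=1,2,\dots$ as long as $M_k<1-\theta$. The \emph{sources} of round $k$ are the candidates in $[M_k-\theta,M_k]$, and its \emph{targets} are the candidates in $[A_k,A_k+\theta]$. The round starts with the sets $S_c=F_k\cap U(c)$ for all sources $c$, and computes $T_d=F_{k+1}\cap U(d)$ for all targets $d$.

By Lemma~\ref{lem:local}, $M_{k+1}$ is the largest target $d$ with $T_d\ne\emptyset$, or $Z_k$ if there is none. Each candidate $c\in[M_{k+1}-\theta,M_{k+1}]$ is either at most $Z_k$, in which case its new set is $U(c)$, or a target, in which case its new set is $T_c$. All other sets are dropped.

Lemma~\ref{lem:local}(c) gives $M_{k+2}-\theta>M_k$, and also $A_{k+2}>A_k+\theta$ whenever $A_{k+2}$ is defined. So each candidate is a source in at most two rounds and a target in at most two rounds. If $n_k$ is the total number of sources and targets in round $k$, then
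\begin{equation}\label{eq:total}
\sum_k n_k\le4m.
\end{equation}

\paragraph{Storing the sets}
Each set that we handle is a finite union of intervals. We store its connected components, and record for each endpoint whether it is open or closed. Infinite endpoints are allowed. We use the following \emph{set operations}, where splits and joins consume their arguments:
\begin{enumerate}
\item create a set consisting of one interval;
\item split a set at a given point, which is assigned to a specified side;
\item join two sets, one of which lies entirely to the left of the other;
\item report the first or last component of a set, or a point of the set in a given interval if there is one;
\item given real numbers $\alpha\le\beta$, replace $S$ by $[\alpha,\beta]-S=\{w-p:w\in[\alpha,\beta],\ p\in S\}$.
\end{enumerate}

\begin{lemma}\label{lem:tree}
Starting with no sets, any sequence of $n\ge2$ set operations can be performed in $O(n\log n)$ time.
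\end{lemma}

\begin{proof}
We use the standard technique of deferred reversals and offsets in search trees \citep[see, e.g.,][]{ST}. Keep the components of a set, in order, at the leaves of a balanced tree that supports splitting and joining in logarithmic time. The \emph{gap} between consecutive intervals is the left endpoint of the second minus the right endpoint of the first. Among numerically equal gaps, those with two open endpoints count as larger. Each node stores the two extreme endpoints and the least gap below it.

Consider the updates that apply a map $x\mapsto\pm x+a$ and then widen every interval by some $e\ge0$ on both sides. Two such updates compose to a third in constant time. An update preserves or reverses the order of the intervals, preserves the type of each endpoint, and lowers every gap by $2e$. It can therefore be applied to the data of a node in constant time, and passed to the children only when they are visited. Operations 1--4 then take $O(\log n)$ time each. A split cuts at most one interval in two, and a join merges at most one pair.

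Operation 5 applies the update with map $x\mapsto-x+(\alpha+\beta)/2$ and $e=(\beta-\alpha)/2$ at the root. The left endpoints remain sorted, as do the right endpoints. Two consecutive intervals must now be merged exactly when their gap is negative, or is zero with at least one closed endpoint. The stored minima locate such a pair, and we merge it, in $O(\log n)$ time. We repeat until no such pair remains. Each merge removes an interval and each set operation adds at most one, so there are at most $n$ merges overall.
\end{proof}

\paragraph{Computing one round}
It remains to obtain the sets $T_d$ without considering all source--target pairs and without copying the sets $S_c$.

\begin{lemma}\label{lem:round}
Round $k$ can be performed with $O(n_k)$ set operations and $O(n_k\log m)$ further time.
\end{lemma}

\begin{proof}
Every source $c$ is less than $1-\theta$ and every target $d$ is greater than $\theta$, so $\rho(c)$ and $\lambda(d)$ are finite. By Lemma~\ref{lem:local}(b), a point $q\in U(d)$ lies in $T_d$ exactly when
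\begin{equation}\label{eq:compat}
2\lambda(d)\le p+q\le2\rho(c)\qquad\text{for some source $c$ and some }p\in S_c.
\end{equation}
For each source $c$, let $E_c=\{q\in\R:p+q\le2\rho(c)\text{ for some }p\in S_c\}$. This set is empty, a half-line unbounded to the left, or all of $\R$, and it is determined by the first component of $S_c$.

Cut the disjoint intervals $U(d)$, over all targets $d$, into \emph{pieces} so that each piece is contained in or disjoint from each $E_c$. Each source causes at most one cut, so there are at most $n_k$ pieces. By \eqref{eq:compat}, a piece contained in no $E_c$ contributes nothing. Assign every other piece to the largest source $c$ whose set $E_c$ contains it. Sorting the endpoints and scanning from right to left finds all pieces and assignments in $O(n_k\log m)$ time.

Let $Q\subseteq U(d)$ be a piece assigned to $c$. We claim that
\begin{equation}\label{eq:piece}
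T_d\cap Q=Q\cap\bigl([2\lambda(d),2\rho(c)]-S_c\bigr),
\end{equation}
where the right side is empty if $\lambda(d)>\rho(c)$. The inclusion $\supseteq$ follows from \eqref{eq:compat}. Conversely, let $q\in Q$ satisfy \eqref{eq:compat} with a source $c'$ and a point $p'\in S_{c'}$. Then $q\in E_{c'}$, so $c'\le c$. If $c'=c$, we are done. If $c'<c$, use $q\in E_c$ to choose $p\in S_c$ with $p+q\le2\rho(c)$. Since $p>p'$, we also have $p+q\ge2\lambda(d)$. This proves \eqref{eq:piece}.

Only part of $S_c$ matters in \eqref{eq:piece}. Let $Q^*=\{2\rho(c)-q:q\in Q\}$. A point $p$ to the right of $Q^*$ has $p+q>2\rho(c)$ for all $q\in Q$, and can be ignored. A point $p$ to the left of $Q^*$ has $p+q<2\rho(c)$ for all $q\in Q$. For such points only the lower bound in \eqref{eq:compat} matters, and a larger one works whenever a smaller one does. So in \eqref{eq:piece} we may replace $S_c$ by
\[
S_Q=J_Q\cup(S_c\cap Q^*).
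\]
Here $J_Q\subseteq S_c$ is any interval to the left of $Q^*$ such that each point of $S_c$ to the left of $Q^*$ is at most some point of $J_Q$. It is empty if $S_c$ has no point to the left of $Q^*$.

For a fixed $c$, the intervals $Q^*$ are disjoint. Go through them from left to right, splitting $S_c$ at their endpoints, and keep a copy of the last component of the most recent nonempty part split off. When the left end of $Q^*$ has been processed, this copy serves as $J_Q$. This builds all the sets $S_Q$ with a constant number of set operations per piece. If $\lambda(d)\le\rho(c)$, then operation 5 and at most two splits turn $S_Q$ into $T_d\cap Q$. Finally, joining these sets in order within each $U(d)$ gives $T_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By \eqref{eq:total} and Lemmas~\ref{lem:tree} and~\ref{lem:round}, all rounds together take $O(m\log m)$ time. They determine $K=\opt$, and $K\le m$ because the candidates themselves form a complete chain.

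To recover an arrangement, record all changes to memory. The rounds can then be undone in reverse order within the same time bound. Pick $q_K\in F_K\cap U(M_K)$. For $k=K-1,\dots,1$, restore the sets $S_c$ of round $k$, let $d=\tp(q_{k+1})$, and choose $q_k\in F_k$ as follows.
\begin{itemize}
\item[(i)] If $d\le Z_k$, take any $q_k\in S_{M_k}$.
\item[(ii)] Otherwise, by Lemma~\ref{lem:local}(b), some $S_c$ meets $[2\lambda(d)-q_{k+1},\,2\rho(c)-q_{k+1}]$. One query per source finds a point $q_k$ in such an intersection, and $q_k$ is compatible with $q_{k+1}$.
\end{itemize}
By \eqref{eq:total}, this takes $O(m)$ queries.

Now start from the one-point chain $q_1$, kept on a stack. Given a chain of length at most $k$ ending at $q_k$, obtain one of length at most $k+1$ ending at $q_{k+1}$: use Lemma~\ref{lem:reset} in case (i), and append $q_{k+1}$ in case (ii). At most $2K$ points are ever pushed, so at most $2K$ are popped, and each new point is found in $O(\log m)$ time. The final chain is complete and has length at most $K$. By Lemma~\ref{lem:chain}, it is an optimal arrangement.
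\end{proof}

\end{document}
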